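# The Limiting Eigenvalue Density of Upper Hessenberg Bohemians Is Smooth off the Real Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study upper Hessenberg matrices with ones on the subdiagonal and upper triangular entries chosen independently and uniformly from a finite population $P\subset\mathbb C$ with at least two elements. We prove that their eigenvalue distribution, without rescaling, converges almost surely to a deterministic limit. If $P$ contains a non-real number, as $\{0,\pm1,\pm\mathrm i\}$ does, the limit has a $C^\infty$ density on the whole plane. If $P$ is real, as $\{-1,0,1\}$ is, the limit has a $C^\infty$ density off the real axis and a bounded density with respect to length on that axis. No condition on the size or arithmetic of the elements of $P$ is needed.

**Key words.** Bohemians, upper Hessenberg, limiting eigenvalue distribution, Lyapunov exponent, density of states

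**AMS subject classifications.** 15B52, 60B20, 15B36, 37H15

## 1. Introduction

A **Bohemian** family consists of matrices whose entries lie in one finite set, the *population*. Much of the subject grew from pictures showing every eigenvalue of every matrix in such a family. For unstructured matrices, the circular law [13] says what these pictures become in large dimension.

Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton [3, 4] specialized to upper Hessenberg matrices with unit subdiagonal, whose pictures look quite different. In [4, §5] they ask whether Bohemian eigenvalue sets become fractals as the dimension grows. Corless, Labahn, Piponi and Rafiee Sevyeri [6] later bounded the Hessenberg eigenvalues independently of the dimension, and noted how little is known about limiting distributions for structured families.

We answer the version of this question that concerns the distribution of eigenvalues, for Hessenberg matrices with independent entries. For every finite population with at least two elements, a limiting distribution exists and has a smooth density off the real axis. For a non-real population the density is smooth across the axis too. For a real population, any mass on the axis has a bounded one-dimensional density. So, whatever the outline of the picture may be, the limiting distribution has no fractal part.

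Discrete entries do not generally produce such regularity. A symmetric tridiagonal matrix with ones beside the diagonal and two widely separated random values on it has a limiting distribution with a singular continuous part [2]. The difference can be explained informally. In a Hessenberg matrix an entry at distance $d$ from the diagonal has an effect exponentially small in $d$. About $t^2$ entries therefore influence an eigenvalue at accuracy $e^{-t}$, compared with about $t$ in a band matrix. Lemma 5.4 is the rigorous form of this count.

In what follows we reduce the problem to the growth rate of the characteristic polynomial. We approximate that rate exponentially well by functions whose derivatives grow subexponentially. Earlier work and the origins of the methods are discussed in section 6.

## 2. Notation

Let $P\subset\mathbb C$ be finite with $\#P\ge2$. Following [4], $\mathcal H^{n\times n}_{\{0\}}(P)$ is the set of matrices

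$$
\mathbf H_n=\begin{bmatrix}h_{1,1}&h_{1,2}&\cdots&h_{1,n}\\ 1&h_{2,2}&\cdots&h_{2,n}\\ &\ddots&\ddots&\vdots\\ &&1&h_{n,n}\end{bmatrix},\qquad h_{i,j}\in P .
$$

We choose $\mathbf H_n$ uniformly from this set. The characteristic polynomials of its leading blocks satisfy $Q_0=1$ and

$$
Q_k(z)=zQ_{k-1}(z)-\sum_{i=0}^{k-1}h_{i+1,k}Q_i(z). \tag{2.1}
$$

**Definition 2.1.** The *eigenvalue distribution* $\mu(\mathbf H_n)$ gives mass $1/n$ to each eigenvalue, counted with algebraic multiplicity.

Write $h$ for a uniform element of $P$, and put $m=\mathbb Eh$ and $\hat h=h-m$. A *standard Gaussian* in $\mathbb F\in\{\mathbb R,\mathbb C\}$ has independent $N(0,1)$ real coordinates. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $P$ and on a compact set containing $z$.

We use the following fact repeatedly. Let $Y=\sum\hat h_iv_i+gv$, where the $v_i$ and $v$ are fixed vectors in a Hilbert space, the $\hat h_i$ are independent copies of $\hat h$, and $g$ is an independent standard Gaussian. Put $\rho^2=\sum\|v_i\|^2+\|v\|^2$. Then $\mathbb E\|Y\|^2\ge c\rho^2$ and $\mathbb E\|Y\|^4\le C\rho^4$. For an independent copy $Y'$, the Paley–Zygmund and Markov inequalities give

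$$
\mathbb P\big(c\rho\le\|Y-Y'\|\le C\rho\big)\ge c. \tag{2.2}
$$

In particular, $\mathbb P(\|w+Y\|\ge c\rho)\ge c$ for every fixed $w$.

## 3. The Limiting Distribution

**Theorem 3.1.** *Let $P\subset\mathbb C$ be finite with $\#P\ge2$. There is a compactly supported probability measure $\mu_P$ such that $\mu(\mathbf H_n)\to\mu_P$ weakly, almost surely, for any joint realization of the $\mathbf H_n$.*

*(a) If $P\not\subset\mathbb R$, then $\mu_P$ has a $C^\infty$ density on $\mathbb C$.*

*(b) If $P\subset\mathbb R$, then $\mu_P$ has a $C^\infty$ density on $\mathbb C\setminus\mathbb R$, and its restriction to $\mathbb R$ has a bounded density with respect to length.*

Taking expectations shows that the pooled eigenvalues of the whole family also have limiting distribution $\mu_P$. We deduce the theorem from two results, proved in sections 4 and 5.

**Theorem 3.2.** *There is a continuous function $\gamma:\mathbb C\to(0,\infty)$ such that, for every $z$ and every $\varepsilon>0$,*

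$$
\sum_n\mathbb P\Big(\big|\tfrac1n\log|Q_n(z)|-\gamma(z)\big|>\varepsilon\Big)<\infty .
$$

**Theorem 3.3.** *If $P\not\subset\mathbb R$, then $\gamma\in C^\infty(\mathbb C)$. If $P\subset\mathbb R$, then $\gamma\in C^\infty(\mathbb C\setminus\mathbb R)$ and $\gamma|_{\mathbb R}\in C^\infty(\mathbb R)$.*

*Proof of Theorem 3.1.* As in [6], conjugate by $\operatorname{diag}(1,2,4,\dots)$ and apply Gerschgorin's theorem. All eigenvalues have modulus at most $2+2\max_{p\in P}|p|$.

The logarithmic potential of $\mu(\mathbf H_n)$ is $n^{-1}\log|Q_n|$. By Theorem 3.2, Borel–Cantelli and Fubini, almost surely these potentials converge to $\gamma$ at almost every $z$. Weak convergence of measures on a fixed compact set implies convergence of their potentials in $L^1_{\rm loc}$. Hence every weak limit point has potential $\gamma$ almost everywhere, and equals

$$
\mu_P=\frac1{2\pi}\Delta\gamma .
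$$

This proves convergence, and Theorem 3.3 gives both assertions about $C^\infty$ densities.

A subharmonic function is the limit of its averages over small discs. Since $\gamma$ is continuous, $\gamma(z)=\int\log|z-w|\,d\mu_P(w)$ therefore holds everywhere.

Now let $P\subset\mathbb R$, and put $p_\varepsilon(t)=\varepsilon/(\pi(t^2+\varepsilon^2))$. For real $x$,

$$
\int p_\varepsilon(t)\log|x+t-w|\,dt=\tfrac12\log\big((x-\operatorname{Re}w)^2+(\varepsilon+|\operatorname{Im}w|)^2\big)\ge\tfrac12\log\big(|x-w|^2+\varepsilon^2\big).
$$

Subtract $\log|x-w|$ and integrate against $\mu_P$. This gives

$$
(\log2)\,\mu_P\{|w-x|\le\varepsilon\}\le\int p_\varepsilon(t)\big[\gamma(x+t)+\gamma(x-t)-2\gamma(x)\big]\,dt .
$$

Uniformly for bounded $x$, the bracket is $O(t^2)$ when $|t|\le1$, by Theorem 3.3, and is $O(\log(2+|t|))$ otherwise. The integral is thus $O(\varepsilon)$, which proves the last assertion. ∎

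**Remark 3.4.** For $P=\{-1,0,1\}$ and $P=\{-1,1\}$, the smooth density in (b) is not identically zero. Computing $\mathbb E\operatorname{tr}\mathbf H_n^2$ gives $\int w^2\,d\mu_P=\mathbb Eh^2\le1$. If $\mu_P$ were supported on $\mathbb R$, Jensen's inequality would give $\gamma(0)\le0$, contrary to Theorem 3.2.

## 4. Growth of the Characteristic Polynomial

In this section we prove Theorem 3.2 and construct exponentially accurate approximations to $\gamma$.

### 4.1. A small-ball estimate

**Lemma 4.1.** *Let $X_0\ne0$ and $f_1,\dots,f_n$ be fixed vectors in a Hilbert space, with $\|f_k\|\le\|X_0\|$. Put*

$$
X_k=zX_{k-1}-\sum_{i<k}h_{i+1,k}X_i+f_k,\qquad S_k=\sum_{i\le k}\|X_i\|,\qquad R_k^2=\sum_{i\le k}\|X_i\|^2 .
$$

*(a) We have $S_k\le CS_{k-1}$, $\ \mathbb E\log(R_n/R_0)\ge cn$, and $\mathbb ES_n^2\le C\,\mathbb ER_n^2$.*

*(b) Let $\eta_0,\dots,\eta_n$ be independent scalars, independent of the $X_i$, each satisfying (2.2) with $\rho=1$. Let $w$ depend only on the $X_i$. Then, for $1\le\ell\le n$,*

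$$
\mathbb P\Big(\Big\|w+\sum_i\eta_iX_i\Big\|\le C^{-\ell}S_n\Big)\le Ce^{-c\ell}.
$$

*Proof.* The bound $S_k\le CS_{k-1}$ is immediate. Call step $k$ a *success* if $\|X_k\|\ge cR_{k-1}$. By (2.2), this has conditional probability at least $c$ given the past. The sequence $R_k$ never decreases, and a success multiplies it by at least $1+c$. This gives the logarithmic bound, and for $i\le k$ it gives

$$
\mathbb E(R_i/R_k)\le e^{-c(k-i)},\qquad \mathbb ER_i^2\le e^{-c(k-i)}\,\mathbb ER_k^2 .
$$

Since $S_k\le\sum_{i\le k}R_i$, we obtain $\mathbb E(S_k/R_k)\le C$, and Minkowski's inequality completes (a).

For (b), outside an event of probability $Ce^{-c\ell}$, the last $\ell$ steps contain at least $c\ell$ successes and $S_{n-\ell}\le e^\ell R_{n-\ell}$. At each of these successes, $\|X_k\|\ge cR_{n-\ell}\ge C^{-\ell}S_n$. Select every $b$th success. The norms of consecutive selected vectors increase by a factor at least $c(1+c)^{b-1}$.

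Realize each $\eta_i$ by choosing between two independent copies with a fair coin. Let $J$ be the number of selected indices at which the copies differ by a modulus in the interval $[c,C]$ of (2.2). Condition on everything except these $J$ coins. If the constant $b$ is large, the $2^J$ resulting sums are separated by $cC^{-\ell}S_n$, because the last differing term dominates the others. After enlarging $C$, at most one sum lies in the ball in question. Finally, $\mathbb E2^{-J}\le e^{-c\ell}$. ∎

### 4.2. Transfer maps

Consider complex vectors $u=(a,s,x_0,x_1,\dots)$ with finitely many nonzero coordinates. Put

$$
r(u)^2=|a|^2+\sum|x_i|^2,\qquad\|u\|^2=r(u)^2+|s|^2 .
$$

Let $u^\flat=(a,s,0,x_0,x_1,\dots)$, write $u^{\flat k}$ for the $k$-fold shift, and put $\mathbf e=(0,m,1,0,\dots)$. Define a random linear map by

$$
Tu=u^\flat+y(u)\,\mathbf e,\qquad y(u)=zx_0-s-\sum_i\hat h_ix_i+ga ,
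$$

where $g$ is an independent standard Gaussian in $\mathbb F$. Either choice of $\mathbb F$ is allowed. Let $M_n=T_n\cdots T_1$ be a product of independent copies. By (2.1), $M_n\mathbf e$ has the law of

$$
\Big(0,\ m\sum_{k\le n}Q_k,\ Q_n,\dots,Q_0,0,\dots\Big). \tag{4.1}
$$

Thus $s$ accounts for the mean of the population. The coordinate $a$ supplies a Gaussian source, which section 5 will use.

Let $U$ be a subspace of dimension at most two. Taking an orthonormal basis of its projection onto the coordinates $(a,x)$, we find a random $\nu\ge1$ with $\mathbb E\nu^4\le C$ and $|\sum\hat h_ix_i-ga|\le\nu\,r(u)$ on $U$. Hence $|s|\le|y(u)|+C\nu\,r(u)$ on $U$. We also have $r(Tu)^2=r(u)^2+|y(u)|^2$, and $\|u^\flat+t\mathbf e\|\ge c\|u\|$ for every $t$. It follows that

$$
c\|u\|\le\|Tu\|\le C\nu\|u\|,\qquad \|u\|+\|Tu\|\le C\nu\,r(Tu)\qquad(u\in U). \tag{4.2}
$$

**Lemma 4.2.** *There are numbers $W_n\ge1$ such that, for all $n\ge0$ and all unit vectors $u,v$,*

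$$
\mathbb E\log^+\frac{\|M_nv\|}{\|M_nu\|}\le C,\qquad cW_n\le\mathbb E\|M_nu\|^2\le CW_n .
$$

*Proof.* Put $W_0=1$. For $n\ge1$ let $Z_k=T_n\cdots T_{k+1}\mathbf e$. Telescoping gives

$$
M_nu=u^{\flat n}+\sum_{k=1}^n\eta_kZ_k,\qquad\eta_k=y_k\big(u^{\flat(k-1)}\big),
$$

where $y_k$ is the functional belonging to $T_k$. The same identity applied to $\mathbf e$ gives

$$
Z_k=\mathbf e^{\flat(n-k)}+zZ_{k+1}-\sum_{j>k}\big(m+\hat h^{(j)}_{j-k-1}\big)Z_j .
$$

So $Z_n,\dots,Z_1$ is a sequence of the kind in Lemma 4.1. It uses the variables $\hat h_i^{(j)}$ with $i\le j-2$, whereas $\eta_j$ uses $g^{(j)}$ and those with $i\ge j-1$. The $\eta_j$ are therefore independent of the $Z_k$ and of one another.

Put $S=\sum\|Z_k\|$ and $W_n=\mathbb ES^2$, so that $1\le S\le C^n$. Minkowski's inequality gives $\mathbb E(\|M_nv\|^2\mid Z)\le CS^2$. This proves the upper moment bound, and shows that $\mathbb E\log^+(\|M_nv\|/S)\le C$.

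If $r(u)>0$, apply Lemma 4.1(b) to the variables $\eta_k/r(u)$. Since $\|M_nu\|\ge r(u)\ge C^{-n}r(u)S$ always holds, summing the tail bound gives the first inequality below. The second follows by computing the conditional variance and using Lemma 4.1(a):

$$
\mathbb E\log^+\frac{r(u)S}{\|M_nu\|}\le C,\qquad\mathbb E\|M_nu\|^2\ge c\,r(u)^2W_n .
$$

For $n\ge2$, apply these inequalities to the vector $T_1u$ and the product $T_n\cdots T_2$. Omitting $Z_1$ changes $S$ by a bounded factor, and $r(T_1u)\ge c/\nu$ by (4.2). Both inequalities therefore hold with $r(u)$ replaced by $1$, which proves the lemma. For $n\le1$ it follows directly from (4.2). ∎

### 4.3. Loss of memory

**Lemma 4.3.** *Let $U$ be a two-dimensional subspace. Let $\mathbf G$ be the matrix of the form $\|M_nu\|^2$ in an orthonormal basis of $U$. Then $\mathbb E\det\mathbf G\le Ce^{-cn}W_n^2$.*

*Proof.* Put $\mathbf G_k=\mathbb E(\mathbf G\mid T_1,\dots,T_k)$. Fix $k<n$, condition on $T_1,\dots,T_k$, and let $V=M_kU$. By Lemma 4.2, the Hermitian form

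$$
\Omega(u)=\mathbb E\|T_n\cdots T_{k+2}u\|^2/W_{n-k-1}
$$

is comparable to $\|u\|^2$. Completing the square gives

$$
\Omega(T_{k+1}u)=\Omega_0(u)+\Omega(\mathbf e)\,|y_{k+1}(u)+b(u)|^2 .
$$

Here $b$ is a fixed linear functional, and the form $\Omega_0(u)=\min_t\Omega(u^\flat+t\mathbf e)$ is also comparable to $\|u\|^2$.

In an $\Omega_0$-orthonormal basis of $V$, the displayed form has matrix $\mathbf I+vv^*$ for a random $v\in\mathbb C^2$. Its expectation is $\mathbf I+\Gamma$, where $\Gamma=\mathbb Evv^*$. As a form on $V$, $\Gamma$ lies between $c\,r(u)^2$ and $C\|u\|^2$. Up to a common scale and change of basis, these two matrices are $\mathbf G_{k+1}$ and $\mathbf G_k$. Moreover,

$$
\mathbb E\det(\mathbf I+vv^*)=1+\operatorname{tr}\Gamma=\det(\mathbf I+\Gamma)-\det\Gamma .
$$

Thus $\det\mathbf G_k$ is a supermartingale. Also $\det\mathbf G_{k+1}\ge c\det\mathbf G_k$, since $\Gamma$ is bounded.

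Call $V$ *good* if $r(u)\ge c\|u\|$ on $V$. When $V$ is good, $\det\Gamma\ge c$, so the conditional expectation loses a factor $1-c$. By (4.2), $T_{k+1}V$ is good with probability at least $1/2$, whatever $V$ is. Combining these facts,

$$
\mathbb E(\det\mathbf G_{k+2}\mid T_1,\dots,T_k)\le(1-c)\det\mathbf G_k .
$$

Iterate, and use $\det\mathbf G_0\le CW_n^2$. ∎

Write $d(u,v)=\|u\wedge v\|/(\|u\|\|v\|)$ for the sine of the angle between two nonzero vectors.

**Lemma 4.4.** *For all nonzero $u,v$, we have $\mathbb E\,d(M_nu,M_nv)\le Ce^{-cn}$.*

*Proof.* We may take $u,v$ to be unit vectors spanning a two-dimensional space $U$. Let $\sigma_1\ge\sigma_2$ be the singular values of $M_n|_U$, and put $\kappa_n=\sigma_1/\sigma_2$. By (4.2), $\mathbb E\kappa_n\le C^n$ and $\mathbb E(\operatorname{tr}\mathbf G)^2\le C^n$.

Fix a large $\Theta$. Since $\operatorname{tr}\mathbf G\le2\kappa_n\sqrt{\det\mathbf G}$, Lemmas 4.2 and 4.3 give

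$$
cW_n\le\mathbb E\operatorname{tr}\mathbf G\le C\Theta^2e^{-cn}W_n+C^n\,\mathbb P(\kappa_n\ge\Theta^2)^{1/2}.
$$

There are therefore $n_0$ and $p_0>0$, depending on $\Theta$ but not on $U$, such that $\mathbb P(\kappa_{n_0}\ge\Theta^2)\ge p_0$.

Let $\tau$ be the first time that $\kappa_\tau\ge\Theta$. If the $n_0$ steps following time $k$ have condition number at least $\Theta^2$ on $M_kU$, then $\kappa_k\kappa_{k+n_0}\ge\Theta^2$. Hence $\mathbb P(\tau>jn_0)\le(1-p_0)^j$.

Apply Lemma 4.2 to the steps after $\tau$ and the two left singular vectors of $M_\tau|_U$. This yields

$$
\mathbb E\log\kappa_n\ge\mathbb P(\tau\le n)(\log\Theta-C).
$$

By choosing first $\Theta$ and then $n$, we can make $\mathbb E\log\kappa_n$ as large as we wish, uniformly in $U$.

Now put

$$
Y=\log\frac{d(M_nu,M_nv)}{d(u,v)}=-\log\kappa_n+\log\frac{\sigma_1}{\|M_nu\|}+\log\frac{\sigma_1}{\|M_nv\|}.
$$

For an orthonormal basis $u_1,u_2$ of $U$ we have $\sigma_1\le\|M_nu_1\|+\|M_nu_2\|$. By Lemma 4.2, the last two terms have expectation at most $C$. So $\mathbb EY\le-1$ for a suitable fixed $n$. Since $|Y|\le\log\kappa_n$ and $\mathbb E\kappa_n\le C^n$, Taylor's formula gives $\mathbb Ee^{\theta Y}\le1-\theta/2$ for some fixed $\theta\in(0,1)$. Iterate over blocks of this length, and use $d\le d^\theta\le1$. ∎

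Put $u_*=(1,0,0,\dots)$ and

$$
F_L(z)=\mathbb E\log\|M_{L+1}u_*\| .
$$

**Proposition 4.5.** *There is a continuous function $\gamma$ such that $|F_L-F_{L-1}-\gamma|\le Ce^{-cL}$ on each compact set.*

*Proof.* We have $F_L-F_{L-1}=\mathbb E\varphi(M_Lu_*)$, where $\varphi(u)=\mathbb E\log(\|Tu\|/\|u\|)$. By (4.2), $|\varphi(u)-\varphi(v)|\le Cd(u,v)$. The vector $M_{L+1}u_*$ has the law of $M_LT'u_*$, with $T'$ independent. By Lemma 4.4, consecutive values of $F_L-F_{L-1}$ differ by at most $Ce^{-cL}$. Each $F_L$ is continuous, so the limit is continuous too. ∎

*Proof of Theorem 3.2.* Lemma 4.2 and Proposition 4.5 give

$$
V_n(u):=\mathbb E\log\|M_nu\|=\log\|u\|+n\gamma+O(1),
$$

uniformly in $u\ne0$. By (4.2), the increments of the martingale $V_{n-k}(M_k\mathbf e)$, $0\le k\le n$, therefore have bounded fourth moments. Burkholder's inequality gives

$$
\mathbb E\big|\log\|M_n\mathbf e\|-n\gamma\big|^4\le Cn^2 .
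$$

Deviations of size $\varepsilon n$ thus have summable probabilities. Since $M_n\mathbf e$ involves no Gaussians, $\gamma$ does not depend on $\mathbb F$.

Apply Lemma 4.1 with $X_k=Q_k(z)$. Part (a) shows that $\gamma>0$. By (4.1), $S_{n-1}$ agrees with $\|M_{n-1}\mathbf e\|$ within a factor $C\sqrt n$. We always have $|Q_n|\le CS_{n-1}$. Part (b), applied to the last column in (2.1), gives $|Q_n|\ge C^{-\varepsilon n}S_{n-1}$ outside an event of probability $Ce^{-c\varepsilon n}$, for $0<\varepsilon<1$. ∎

## 5. Smoothness of the Growth Rate

We work in one of three settings:

1. $P\not\subset\mathbb R$, $\mathbb F=\mathbb C$, and $K$ is a closed disc.
2. $P\subset\mathbb R$, $\mathbb F=\mathbb C$, and $K$ is a closed disc disjoint from $\mathbb R$.
3. $P\subset\mathbb R$, $\mathbb F=\mathbb R$, and $K$ is a compact interval.

We allow the spectral parameter to vary along the diagonal. For $\mathbf z=(z_1,\dots,z_L)\in K^L$ and independent standard Gaussians $g_j$, put

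$$
A_0=g_0,\qquad A_j=z_jA_{j-1}-\sum_{i<j}h_{i+1,j}A_i+g_j\quad(1\le j\le L),
$$

$$
Y=\sum_j|A_j|^2+\Big|m\sum_jA_j\Big|^2,\qquad F_L(\mathbf z)=\tfrac12\,\mathbb E\log(1+Y).
$$

Then $F_L(z,\dots,z)=F_L(z)$ and $0\le F_L\le CL$.

**Proposition 5.1.** *There is a constant $C_1$, depending only on $P$ and $K$, with the following property. Let $0<\delta<1$, $q\ge1$ and $L\ge L_0(\delta,q)$. Suppose that $\mathbf z\in K^L$ has $z_k=\dots=z_{k+\ell-1}=\zeta$, where $1\le\ell\le\delta L$. If $\partial$ denotes differentiation in one real coordinate of $\zeta$, then*

$$
|\partial^qF_L(\mathbf z)|\le e^{C_1q\delta L}.
$$

The proof needs three lemmas.

### 5.1. Cutting the matrix

For $\xi>0$ put $\Phi_\xi=\mathbb Ee^{-\xi^2Y/2}$. Frullani's integral gives

$$
F_L=\int_0^\infty e^{-\xi^2/2}(1-\Phi_\xi)\,\frac{d\xi}\xi . \tag{5.1}
$$

Take further independent standard Gaussians $g_0',\dots,g_L',g''$, and set $\tilde g_j=g_j'+mg''$. Then

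$$
\Phi_\xi=\mathbb Ee^{\mathrm i\xi\operatorname{Re}D},\qquad D=\sum_j\tilde g_jA_j .
$$

Define a second sequence backwards from the other end of the matrix:

$$
B_L=\tilde g_L,\qquad B_i=z_{i+1}B_{i+1}-\sum_{j>i}h_{i+1,j}B_j+\tilde g_i .
$$

**Lemma 5.2.** *For $1\le k\le L$,*

$$
D=\sum_{i<k}\tilde g_iA_i+\sum_{j\ge k}g_jB_j+z_kA_{k-1}B_k-\sum_{i<k\le j}h_{i+1,j}A_iB_j .
$$

*Proof.* The values $A_k,\dots,A_L$ solve a unit lower triangular system with right-hand side

$$
f_j=g_j+\mathbf 1_{j=k}\,z_kA_{k-1}-\sum_{i<k}h_{i+1,j}A_i .
$$

The values $B_k,\dots,B_L$ solve the transposed system with right-hand side $\tilde g_j$. Hence $\sum_{j\ge k}\tilde g_jA_j=\sum_{j\ge k}f_jB_j$. ∎

The rectangle of entries $h_{i+1,j}$ with $i<k\le j$ occurs neither in $A_0,\dots,A_{k-1}$ nor in $B_k,\dots,B_L$. The same is true of the $g'_i$ with $i<k$ and the $g_j$ with $j\ge k$. Averaging over these variables first gives $\Phi_\xi=\mathbb E\Psi$, where

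$$
\Psi=\exp\Big(-\frac{\xi^2}2\Sigma+\mathrm i\xi\operatorname{Re}\Big[mg''\sum_{i<k}A_i+z_kA_{k-1}B_k\Big]\Big)\prod_{i<k\le j}\chi(\xi A_iB_j), \tag{5.2}
$$

$$
\Sigma=\sum_{i<k}|A_i|^2+\sum_{j\ge k}|B_j|^2,\qquad\chi(w)=\mathbb Ee^{-\mathrm i\operatorname{Re}(hw)} .
$$

Fix distinct $p,p'\in P$, and put $\Delta=p-p'$. For an independent copy $h'$ of $h$, we have $|\chi(w)|^2=\mathbb E\cos\operatorname{Re}((h-h')w)$. Therefore

$$
|\chi(w)|\le1-c\operatorname{dist}\big(\operatorname{Re}(\Delta w),2\pi\mathbb Z\big)^2 . \tag{5.3}
$$

### 5.2. Quadratically many small factors

Let $G$ be $1$ plus the largest modulus among $g_0,\dots,g_{k-1},\tilde g_k,\dots,\tilde g_L$. Put

$$
\alpha=G+\sum_{i<k}|A_i|,\qquad\beta=G+\sum_{j\ge k}|B_j|,\qquad\Lambda=e^{\delta L}.
$$

If we add the terms of either sum in the order in which the recurrence produces them, each addition multiplies the running total by at most a constant $C_0\ge2$. The next lemma shows that the terms then occupy most intermediate scales.

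**Lemma 5.3.** *Let $t_0,\dots,t_n\ge0$, with $n\le L$. Put $S_{-1}=G$ and $S_l=G+t_0+\dots+t_l$, and suppose that $S_l\le C_0S_{l-1}$. Consider levels $s\in(2G,S_n]$ forming a geometric progression of ratio $e$. For all but $\delta L/4$ of these levels, some term satisfies*

$$
\delta s/10\le t_l\le C_0s .
$$

*Proof.* Let $l(s)$ be the first index with $S_l\ge s$. The intervals $[l(s/2),l(s))$ are disjoint for different levels, so all but $\delta L/4$ have length at most $4/\delta$. For such a level, at most $5/\delta$ terms have indices in $[l(s/2),l(s)]$. Their sum is at least $s/2$, and each is at most $C_0s$. ∎

**Lemma 5.4.** *Fix $\delta\in(0,1)$ and $J>0$. There is $c_*>0$ such that, for large $L$ and all $\xi,k,\mathbf z$, the following event has probability at most $e^{-JL}$: the inequalities*

$$
G\le\Lambda,\qquad\xi\alpha\le\Lambda^3,\qquad\xi\beta\le\Lambda^3,\qquad\xi\alpha\beta>\Lambda^{12} \tag{5.4}
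$$

*hold, but fewer than $c_*L^2$ pairs $i<k\le j$ satisfy $|\chi(\xi A_iB_j)|\le1-c_*$.*

*Proof.* We shall choose a large integer $N$, a small $\rho\in(0,1)$ and a large integer $b$, in that order. They may depend on $\delta$ and $J$, but not on $L$.

*Step 1: a stopping time.* Condition on the Gaussians defining $G$ and on $A_0,\dots,A_{k-1}$. We may assume that $G\le\Lambda$, $\xi\alpha\le\Lambda^3$ and $\alpha>\Lambda^9$, since (5.4) implies these. Put

$$
s_0=\Lambda^5/(\xi\alpha)\ge\Lambda^2 .
$$

Reveal $X_t=B_{L-t}$ for $t=0,1,\dots,L-k$. Each step uses a fresh row of the matrix. Let $\tau$ be the first time that $G+\sum_{t\le\tau}|X_t|\ge s_0\Lambda$.

Under (5.4) we have $\beta>s_0\Lambda^7$. So $\tau$ exists and at least $5\delta L/\log C_0$ steps remain after it. Whether this happens is known at time $\tau$. We condition on the steps up to $\tau$ and assume that it does.

*Step 2: matching scales.* Consider the levels $s=s_0e^j$, for integers $0\le j\le\delta L$. Apply Lemma 5.3 to $|X_0|,\dots,|X_\tau|$ at these levels. Apply it also to $|A_0|,\dots,|A_{k-1}|$ at the levels $\rho/(\xi s)$, which lie in $[\rho\Lambda^3,\alpha]$.

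At least $\delta L/2$ values of $s$ work for both sequences. Keep every $b$th one, in decreasing order. We obtain terms $v_a=X_{l_a}$ and $w_a=\xi A_{i_a}$, for at least $\delta L/(2b)$ indices $a$, such that $l_a\le\tau$ and

$$
\frac{\rho\delta^2}{100}\le|w_av_a|\le\rho C_0^2,\qquad\sum_{a'>a}|w_av_{a'}|\le\frac{\rho C_0^2}{e^b-1}. \tag{5.5}
$$

For large $b$, the indices $l_a$ are distinct, and so are the $i_a$.

*Step 3: obtaining two directions.* Divide the steps after $\tau$ into groups of $N$, discarding a remainder. There are at least $c\delta L/N$ groups. The values $X_t$ in a group solve a linear system with a unit lower triangular matrix $\mathbf U$. Its subdiagonal entries have the form $h-z_j$, and its lower entries are copies of $h$. These matrices are independent of one another and of the coefficients that multiply $X_0,\dots,X_\tau$. Reveal all of them now.

In settings 1 and 2, call a group *favourable* if an entry of $\mathbf U$ has imaginary part of modulus at least $c$, for a small $c$ depending only on $P$ and $K$. In setting 3, call every group favourable.

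In setting 2 all groups are favourable once $N\ge2$. In setting 1, a group is unfavourable with probability at most

$$
(1-1/\#P)^{(N-1)(N-2)/2}.
$$

We can therefore choose $N$ so that at least half the groups are favourable, except with probability $e^{-2JL}$.

Consider a favourable group. All entries of $\mathbf U^{-1}$ are bounded by a constant $C_N$. In settings 1 and 2, the identity

$$
\mathbf U-\overline{\mathbf U}=\mathbf U\big(\overline{\mathbf U}^{-1}-\mathbf U^{-1}\big)\overline{\mathbf U}
$$

shows that some entry $\omega=(\mathbf U^{-1})_{t',t}$ has $|\operatorname{Im}\omega|\ge c_N>0$. In setting 3, take $t'=t$ and $\omega=1$. In every setting, after decreasing $c_N$,

$$
\max\big(|\operatorname{Re}w|,|\operatorname{Re}(\omega w)|\big)\ge c_N|w|\qquad(w\in\mathbb F). \tag{5.6}
$$

*Step 4: one trial for each scale in each group.* Treat the groups in order. In a favourable group, let $h_a$ be the matrix entry that multiplies $v_a$ at step $t$. Condition on the earlier groups and on all entries of this group other than the $h_a$. Then

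$$
X_t=\text{constant}-\sum_ah_av_a,\qquad X_{t'}=\text{constant}-\omega\sum_ah_av_a .
$$

By (5.5) and (5.6), for each $a$ we can choose $(\omega_a,t_a)$ from $(1,t)$ and $(\omega,t')$ so that

$$
\eta\rho\le\big|\operatorname{Re}(\Delta^2\omega_aw_av_a)\big|\le1 .
$$

Here $\eta>0$ depends on $\delta$ and $N$, and the upper bound holds once $\rho$ is small enough.

Put $\theta_a=\operatorname{Re}(\Delta w_aX_{t_a})$. By (5.5), we can choose $b$ so that the terms involving $h_{a'}$ with $a'>a$ contribute at most $\eta\rho/4$ to $\theta_a$ in absolute value.

Reveal $h_1,h_2,\dots$ in order. Given $h_1,\dots,h_{a-1}$, the choices $h_a=p$ and $h_a=p'$ give values of the remaining part of $\theta_a$ whose difference has modulus in $[\eta\rho,1]$. One of these values is at distance at least $\eta\rho/2$ from $2\pi\mathbb Z$. Thus, with conditional probability at least $1/\#P$, the choice of $h_a$ ensures that

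$$
\operatorname{dist}(\theta_a,2\pi\mathbb Z)\ge\eta\rho/4 ,
$$

whatever the later entries are. By (5.3), $|\chi(w_aX_{t_a})|$ is then bounded away from $1$.

There are at least $c\delta^2L^2/(Nb)$ such trials, and they concern distinct pairs $(i,j)$. By Azuma's inequality, a proportion at least $1/(2\#P)$ succeeds, except with probability exponentially small in $L^2$. ∎

### 5.3. Differentiating in one block

*Proof of Proposition 5.1.* Differentiating $e^{-\xi^2Y/2}$ directly gives

$$
|\partial^q\Phi_\xi|\le\xi^2(1+\xi)^{2q}e^{C_qL}.
$$

The ranges $\xi\le e^{-L^2}$ and $\xi\ge\Lambda$ therefore contribute $o(1)$ to the derivative of (5.1). The remaining range has measure at most $2L^2$ for $d\xi/\xi$. It suffices to prove that $|\partial^q\Phi_\xi|\le\Lambda^{Cq}$ for $\xi\le\Lambda$ and large $L$, with $C$ independent of $q$ and $\delta$.

Use (5.2), cutting at the first index $k$ of the block. The values $A_0,\dots,A_{k-1}$ do not depend on $\zeta$. The values $B_k,\dots,B_L$ are polynomials in $\zeta$, and only the last $\ell$ steps of their recurrence can involve it. So $|B_j(\zeta')|\le C^\ell\beta$ for complex $\zeta'$ with $|\zeta'-\zeta|\le1$. Cauchy's estimate bounds their derivatives of order at most $q$ by $q!\,C^\ell\beta$.

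All derivatives of $\chi$ are bounded, and each term of Leibniz's formula differentiates at most $q$ factors. Consequently

$$
|\partial^q\Psi|\le C_q\big[L^2C^\ell(1+\xi\alpha\beta)\big]^{2q}\,e^{-\xi^2\Sigma/2}\,\Pi , \tag{5.7}
$$

where $\Pi$ is the product of the numbers $|\chi(\xi A_iB_j)|$ with the $q$ smallest omitted. Since $\alpha,\beta\le C^LG$, the bracket is at most $e^{CL}G^2$. We estimate the expectation on four events that cover all cases.

- If $\xi\alpha\beta\le\Lambda^{12}$, then (5.7) is at most $\Lambda^{Cq}$ for large $L$, because $\ell\le\delta L$.
- The event $G>\Lambda$ contributes $o(1)$, because $\mathbb P(G>t)\le CLe^{-ct^2}$.
- Suppose that $G\le\Lambda$ and $\max(\xi\alpha,\xi\beta)>\Lambda^3$. Since $\xi G\le\Lambda^2$, Cauchy–Schwarz gives $\xi^2\Sigma\ge\Lambda^6/(4L)$. The contribution is $o(1)$.
- In the remaining case (5.4) holds, and (5.7) is at most $e^{C_qL}\Pi$. Apply Lemma 5.4 with $J=C_q+1$. The contribution is at most $e^{C_qL}\big(e^{-JL}+(1-c_*)^{c_*L^2-q}\big)=o(1)$.

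This proves the required bound. ∎

### 5.4. From blocks to the whole diagonal

*Proof of Theorem 3.3.* Fix $q\ge1$, $\delta\in(0,1)$, and a smaller concentric disc or interval $K'\subset K$. Constants $C$ may now depend on these choices. For large $L$, divide $\{1,\dots,L\}$ into $\lceil2/\delta\rceil$ blocks of length at most $\delta L$, and give each block its own parameter. Then $F_L$ becomes a function $f$ of $d$ real variables, where $d$ does not depend on $L$.

Put $\varepsilon=e^{-C_1\delta L}$. For $z\in K'$, consider

$$
t\longmapsto f\big((z,\dots,z)+\varepsilon t\big),\qquad t\in[-1,1]^d .
$$

This function is $O(L)$. By Proposition 5.1, its derivatives in any single variable, of orders $1$ through $q+d+1$, are bounded by $1$.

Multiply it by a fixed smooth cutoff supported inside the cube and equal to $1$ near the origin. Integration by parts in the variable of largest frequency bounds the Fourier transform at $y$ by $CL(1+|y|)^{-q-d-1}$. Fourier inversion then bounds all derivatives of order at most $q$ at the origin, including mixed ones, by $CL$. Undoing the scaling and setting the block parameters equal gives

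$$
\|F_L\|_{C^q(K')}\le CL\,e^{C_1q\delta L}.
$$

Since $\delta$ is arbitrary and $C_1$ does not depend on it, $\|F_L\|_{C^q(K')}\le e^{o(L)}$ for every $q$.

Put $E_L=F_{L+1}-2F_L+F_{L-1}$. Proposition 4.5 gives $\|E_L\|_{C^0(K')}\le Ce^{-cL}$. The standard interpolation inequality on a disc or interval now gives

$$
\|E_L\|_{C^q}\le C\|E_L\|_{C^0}^{1/2}\|E_L\|_{C^{2q}}^{1/2}\le e^{-cL/2+o(L)} .
$$

These bounds are summable. Hence $F_L-F_{L-1}$ converges to $\gamma$ in $C^q(K')$ for every $q$. The three settings give the three assertions of the theorem. ∎

## 6. Relation to Earlier Work

The closest work on the recurrence (2.1) is that of Goldsheid and Zeitouni [9], which answers a question of Viswanath and Trefethen [14]. In our notation, they proved that $n^{-1}\log|Q_n(0)|$ converges almost surely to a positive constant when $P=\{-1,1\}$. Theorem 3.2 contains this statement. They also use the transfer map on a sequence space and the Paley–Zygmund argument for growth, and they sketch projective contraction for Gaussian entries. They do not consider dependence on a spectral parameter.

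The identity $\mu_P=\Delta\gamma/2\pi$ is a Thouless formula. Goldsheid and Khoruzhenko [8] proved one for non-Hermitian tridiagonal matrices. López-García and Prokhorov [11] studied the spectral asymptotics of random Hessenberg matrices of fixed bandwidth.

Smoothness under discrete randomness is known in some self-adjoint models. Bourgain [1] obtained any prescribed finite number of derivatives in the Anderson–Bernoulli model, for suitable small algebraic couplings and away from the spectral edges. Chulaevsky [5] obtained smoothness from long-range potentials, where many discrete variables add up to a smooth one. In Theorem 3.1 the population is fixed, there is no small parameter, and the smoothing comes from the Hessenberg structure.

Several ingredients adapt known ideas. Lemma 4.1(b) is a lacunary Littlewood–Offord estimate. The passage from logarithmic contraction to a small positive moment in Lemma 4.4 follows Le Page [10]. Lemma 4.3 is modelled on the purification argument for quantum trajectories [12]. Recovering mixed derivatives from unmixed ones is classical; see [7] for its use in dynamics. The main new steps are the rectangle estimate of Lemma 5.4 and its application one block at a time.

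## 7. Concluding Remarks

Theorem 3.1 covers the families $\mathcal H^{n\times n}_{\{0\}}(P)$ for the populations $\{-1,0,1\}$, $\{-1,1\}$, $\{0,1\}$ and $\{0,\pm1,\pm\mathrm i\}$ considered in [4]. It implies that any fixed closed set of area zero, disjoint from $\mathbb R$ when $P$ is real, almost surely contains only $o(n)$ of the eigenvalues.

The theorem does not describe the boundary of the support, or the closure of the set of all possible eigenvalues. Either may still be fractal. For real populations, we have not proved that the real axis carries positive mass or that the density on it is smooth, and we have not determined how the planar density behaves near the axis. We have also not treated the zero-diagonal or Toeplitz families of [4]. The Toeplitz family has only $n$ independent entries, so the quadratic count in Lemma 5.4 is unavailable there.
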